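\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathscr J}
\newcommand{\D}{\mathscr D}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\bt}{\mathbf t}
\newcommand{\m}{\mathfrak m}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Free moment maps for convex potentials]{Free moment maps and bounded free Stein kernels for convex potentials}
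\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we construct free moment maps and their free Stein kernels in any number $n$ of variables. The construction applies to centered free Gibbs laws of finite free entropy whose potential is a uniform limit of trace-convex polynomials on the box spanned by the spectra. We assume neither closeness to the semicircular law, nor uniform convexity, nor any regularity of the moment map. We then prove that the moment Stein kernel is positive and bounded in operator norm by $Cn^2$ times the total variance, with $C$ universal. In one variable, this gives for every convex potential the free version of Klartag's regularity estimate asked for by Diez (2024), in an $L^\infty$ form which is false classically. Still in one variable, we remove the smoothness assumptions from Diez's formula for the kernel and from his contraction theorem for moment maps.
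\end{abstract}
\maketitle

\section{Introduction}

Fathi showed in \cite{Fa} that Stein kernels can be read off from moment maps. By a theorem of Cordero-Erausquin and Klartag \cite{CEK}, a centered probability measure $\mu$ on $\mathbb R^d$ which is not carried by a hyperplane can be written as $(\nabla\varphi)_\sharp e^{-\varphi}dx$ with $\varphi$ convex. When $\varphi$ is regular, $\Hess\varphi(\nabla\varphi^*)$ is a Stein kernel for $\mu$. This kernel is most useful for log-concave measures: Klartag \cite{Kl} bounded its entries in every $L^p$, $p<\infty$, in terms of the covariance alone, and Chen and Klartag \cite{CK} recently found its sharp Hilbert--Schmidt bound. There is no such estimate for $p=\infty$, since the kernel of the centered exponential law is $1+x$.

In free probability, Bahr and Boschert \cite{BB} constructed moment maps in one variable, and in several variables for small even perturbations of the semicircular law. Diez \cite{Di} then proved that the non-commutative Hessian $\J\D u$ of a free moment map $u$ gives a free Stein kernel. His result assumes that $u$ is $\mathcal C^2$ and strictly convex in one variable. In several variables it assumes that the moment map exists and is a convex power series with invertible gradient. He bounded the kernel in one variable for uniformly convex potentials, provided that $u$ is $\mathcal C^4$. He left open the free version of Klartag's estimates and the multivariate construction outside the perturbative regime.

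Since then, Jekel \cite{J3} has solved a quadratically regularized version of the multivariate variational problem for types, which does not in general produce a transport map. Diez \cite{Di2} has obtained a free KLS bound for tuples whose conjugate variables have a bounded non-negative Jacobian. To our knowledge, the two questions of \cite{Di} have remained open.

The aim of this paper is to treat both questions for convex potentials. Let $X=(X_1,\dots,X_n)$ follow a centered free Gibbs law with a convex potential, in the sense of Definition~\ref{def:lc}. We show in Theorem~\ref{main} that $X=\D U(Y)$, where $U$ is convex and $Y$ follows a free Gibbs law for $U$. Moreover $X$ lies in the domain of the closed non-commutative Jacobian of $Y$, and $A=\J\D U(Y)$ is a free Stein kernel for $X$ with
\[
0\le A\le Cn^2\sum_{i=1}^n\tau(X_i^2).
\]
For $n=1$, this says that the derivative of the free moment map is $C\Var(\mu)$-Lipschitz. We do not claim that the factor $n^2$ is optimal, nor that $Y$ is a function of $X$ when $n\ge2$.

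We obtain $U$ from the classical moment maps of matrix models, and the main point is an estimate at the matrix level (Proposition~\ref{prop:hess}). Differentiating the K\"ahler--Einstein equation twice produces a non-negative term which is quadratic in the third derivatives. Unitary invariance determines the third derivatives along orbits, and forces this term to grow like the square of the Hessian. Symmetry thus plays the part of uniform convexity in Caffarelli's argument. It has been used in a related way for variance estimates by Barthe and Cordero-Erausquin \cite{BCE}. To see that the limit is a function of $Y$, we combine a stability estimate, also due to symmetry, with Jekel's method of approximation by trace polynomials \cite{J1,J2} and with a version of Donaldson's iteration \cite{Don}.

\section{Definitions and notations}

A \emph{tuple} consists of bounded self-adjoint elements of a tracial $W^*$-probability space $(\mathcal M,\tau)$. We write $\la X,Z\ra=\sum_i\tau(X_iZ_i)$, extended bilinearly, $|X|^2=\la X,X\ra$ and $\|X\|=\max_i\|X_i\|$. Let $\mathscr P$ be the algebra of non-commutative polynomials in $n$ variables, $\D$ the cyclic gradient, and $\J P=(\partial_jP_i)_{ij}$ the Jacobian of $P\in\mathscr P^n$. On $M_n(\mathcal M\bar\otimes\mathcal M^{op})$ we use the trace $\bt=(\tau\otimes\tau)\circ\Tr$ and its $L^2$ norm $\|\cdot\|_2$. We set $(a\otimes b)\sharp z=azb$ and $(B\sharp z)_i=\sum_jB_{ij}\sharp z_j$.

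\begin{definition}[\cite{FN,V5}]
A self-adjoint $A\in L^2(M_n(\mathcal M\bar\otimes\mathcal M^{op}))$ is a \emph{free Stein kernel} for $X$ if
\[
\la X,P(X)\ra=\bt(A\,\J P(X)),\qquad P\in\mathscr P^n.
\]
The free Stein discrepancy satisfies $\Sigma^*(X)\le\|A-1\|_2$ for every such $A$. We call $X$ the \emph{conjugate variable} of $Y$ if $X_i\in W^*(Y)$ and $\la X,P(Y)\ra=\bt(\J P(Y))$ for all $P\in\mathscr P^n$. In that case $P(Y)\mapsto\J P(Y)$ is closable, and we denote its closure by $\bar\J_Y$.
\end{definition}

Let $\chi$ be Voiculescu's microstates free entropy \cite{V2} minus $\frac n2\log2\pi$. A tuple with $\chi>-\infty$ satisfies no non-trivial polynomial relation \cite{CS,MSW}. Given compact intervals $I_1,\dots,I_n$, the \emph{box} $\mathcal B_N$ is the set of tuples $x$ of Hermitian $N\times N$ matrices such that $x_i$ has its spectrum in $I_i$. The normalized trace is denoted by $\tr$.

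\begin{definition}\label{def:lc}
A \emph{convex potential} on the box is a sequence of self-adjoint $V_k\in\mathscr P$ such that the functions $\tr V_k$ are convex on every $\mathcal B_N$ and converge uniformly on $\bigsqcup_N\mathcal B_N$. It is \emph{$\epsilon$-convex} if the functions $\tr V_k-\frac\epsilon2|\cdot|^2$ are convex there. We put $V(Z)=\lim_k\tau(V_k(Z))$ for Connes-embeddable $Z$ with spectra in the $I_i$.

Let $X$ be a centered tuple with $\chi(X)>-\infty$, and let $I_i$ be the convex hull of the spectrum of $X_i$. We say that $X$ is \emph{free log-concave} if, for some convex potential on this box, $X$ maximizes $\chi-V$ among centered tuples with spectra in the $I_i$.
\end{definition}

\begin{remark}
After centering, this covers every free Gibbs law of a trace-convex polynomial, with or without a norm cutoff. Examples are the law with potential $(\sum_iX_i^2)^2$ and free arcsine families, for which $V=0$. For $n=1$ every continuous convex potential is allowed, because Bernstein polynomials preserve convexity.
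\end{remark}

At this level of generality we do not ask the moment map to be a power series. We keep the other requirements of \cite{BB,Di}.

\begin{definition}\label{def:mm}
Let $U$ be a convex function on the $n$-tuples of $\mathcal R^\omega$, with values in $(-\infty,\infty]$, which depends only on the law. We call $U$ a \emph{free moment map} of $X$ if there are a copy of $X$ and a tuple $Y$ in $\mathcal R^\omega$ such that:
\begin{enumerate}
\item $Y$ maximizes $\chi-U$, and the maximum is finite;
\item $U(Z)\ge U(Y)+\la X,Z-Y\ra$ for all $Z$;
\item $X$ is the conjugate variable of $Y$.
\end{enumerate}
We then write $X=\D U(Y)$, so that (3) is the Schwinger--Dyson equation. We also write $\J\D U(Y)=\bar\J_YX$ when this is defined.
\end{definition}

We now fix the matrix notation. For $N\ge2$, let $E_N$ be the Euclidean space of $n$-tuples of \emph{traceless} Hermitian matrices, with $\la x,y\ra=\sum_i\tr(x_iy_i)$. Its dimension is $n\beta$, where $\beta=N^2-1$. The trace of an operator on $E_N$ is denoted by $\Tr$. \emph{Invariant} means invariant under simultaneous unitary conjugation. Since $0$ is the only fixed point of this action, invariant measures are centered and invariant convex functions are minimal at $0$.

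Let $q=\frac12|\cdot|^2$, and normalize Lebesgue measure by $\int e^{-\beta q}=1$. For convex $f$ we set
\[
\Lambda(f)=\frac1\beta\log\int e^{-\beta f},\qquad \gamma_f=e^{-\beta(f+\Lambda(f))}dx,\qquad \m(f)=(\nabla f)_\sharp\gamma_f .
\]
Thus $\gamma_q$ is a traceless GUE law. We write $h(\rho)=-\beta^{-1}\int\rho\log\rho$ and $\Ent(\rho'|\rho)=\beta^{-1}\int\log(\rho'/\rho)\,d\rho'$. If $\Hess f\ge a>0$, the Poincar\'e and Talagrand inequalities read
\begin{equation}\label{PT}
\int\Big|F-\int F\,d\gamma_f\Big|^2d\gamma_f\le\frac1{a\beta}\int\|DF\|_{HS}^2\,d\gamma_f,\qquad W_2(\rho,\gamma_f)^2\le\frac2a\Ent(\rho|\gamma_f).
\end{equation}
Let $|\rho|^2=\int|x|^2d\rho$, and let $\mathcal C(\mu,\rho)$ be the maximum of $\E\la x,y\ra$ over couplings. For $f$ convex with Lipschitz gradient, integration by parts and Cauchy--Schwarz give
\begin{equation}\label{corr}
\mathcal C(\m(f),\gamma_f)=\int\la\nabla f(y),y\ra d\gamma_f=n,\qquad |\mathcal C(\mu,\rho)-\mathcal C(\mu',\rho)|\le|\rho|\,W_2(\mu,\mu').
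\end{equation}

Random matrix tuples $Z^N$, or their laws, are \emph{bounded} if $\limsup_N\E\|Z^N\|^p<\infty$ for all $p$ and $\mathbb P(\|Z^N\|>R)\to0$ for some $R$. They \emph{converge} to $Z$ if moreover $\tr P(Z^N)\to\tau(P(Z))$ in probability for all polynomials $P$. The following facts are standard.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] Let $Z^N$ be bounded. Suppose that for each $\eta>0$ it can be coupled with a convergent $\tilde Z^N$ so that $\limsup_N\E|Z^N-\tilde Z^N|^2\le\eta$. Then $Z^N$ converges.
\item[(b)] If laws $\rho_N$ on $E_N$ converge to $Z$, then $\limsup_Nh(\rho_N)\le\chi(Z)$.
\item[(c)] Let $Z$ be centered, with spectra in the $I_i$ and $\chi(Z)>-\infty$. Along a subsequence, there are invariant laws $\rho_N$ on $\mathcal B_N\cap E_N$ converging to $Z$ with $h(\rho_N)\to\chi(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), truncate all matrices to $[-R,R]$ by functional calculus. This is a contraction for $|\cdot|$, and moments are $|\cdot|$-Lipschitz on $\{\|x\|\le R\}$, uniformly in $N$.

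A microstate of a centered tuple is a traceless tuple plus $n$ small scalars. So $\chi(Z)$ can be computed with traceless microstate spaces $\Gamma$. For (b), split $\rho_N$ over $\Gamma$ and $\Gamma^c$, and use $h(\rho)\le\int q\,d\rho$ on the second piece:
\[
h(\rho_N)\le\beta^{-1}\log2+\rho_N(\Gamma)\,\beta^{-1}\log\operatorname{vol}\Gamma+\int_{\Gamma^c}q\,d\rho_N .
\]
The last term tends to $0$, and $\rho_N(\Gamma)\to1$.

For (c), note that $0$ is interior to each $I_i$, and let $r<r'<1$. By \cite{BeBe} and an affine change of each variable, $\chi(rZ)=\chi(Z)+n\log r$ can be computed with microstates having spectra in the $r'I_i$. When the tolerance is small, their projections to $E_N$ lie in $\mathcal B_N$. Take the uniform laws on these projections and let $r\to1$ along a diagonal sequence.
\end{proof}

\section{Free Stein kernels and moment maps}

We first recall the classical results that we need, after the rescaling $\Phi(y)=\beta\varphi(y/\beta)$ of the usual moment map $\Phi$.

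\begin{theorem}[Cordero-Erausquin and Klartag \cite{CEK}, Berman and Berndtsson \cite{BerB}, Klartag \cite{Kl}]\label{classical}
Let $K\subset E_N$ be a convex body. Let $v$ be convex on $K$, smooth up to the boundary, and infinite outside $K$. Assume that $\mu=\gamma_v$ is centered. There is a smooth convex $\varphi:E_N\to\mathbb R$ with $\m(\varphi)=\mu$, unique up to translations and additive constants. Its gradient takes values in the interior of $K$, its Hessian $H$ is positive definite, and
\begin{align}
\beta^{-1}\log\det H&=v(\nabla\varphi)-\varphi+\mathrm{const},\label{KE}\\
\beta^{-1}\Tr(BH)&\le2\sup_{x\in K}\la Bx,x\ra&&\text{for every operator }B\ge0,\label{Ktr}\\
\Lambda(u)-\Lambda(\varphi)&\le\int(u^*-\varphi^*)\,d\mu&&\text{for convex $u$ with $\Lambda(u)$ finite.}\label{Prek}
\end{align}
\end{theorem}

Here $u^*$ is the Legendre transform. Inequality \eqref{Ktr} is \cite[Theorem 1.1]{Kl} after a linear change of variables, and \eqref{Prek} is the above-tangent form of Pr\'ekopa's inequality \cite[Theorem 8]{CEK}.

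\begin{theorem}[Chen and Klartag, Theorem 1.5 in \cite{CK}]\label{thmCK}
If moreover $\mu$ has covariance $\beta^{-1}\mathrm{Id}$, then $\beta^{-1}\int\Tr H^2\,d\gamma_\varphi\le2n$.
\end{theorem}

From now on $X$ is free log-concave, with potential $(V_k)$ and intervals $I_i$. We put $\ell^2=\sum_i|I_i|^2$ and $K_N=\mathcal B_N\cap E_N$. Let $v_N$ equal $\tr V_N$ on $K_N$ and $+\infty$ elsewhere, and let $\mu_N=\gamma_{v_N}$. Let $\varphi_N$ be the moment map of $\mu_N$, normalized so that $\nu_N=\gamma_{\varphi_N}$ is centered and $\varphi_N(0)=0$. By uniqueness it is invariant. Finally, let
\[
Y^N\sim\nu_N,\qquad X^N=\nabla\varphi_N(Y^N)\sim\mu_N,\qquad H_N=\Hess\varphi_N(Y^N).
\]

\begin{theorem}\label{main}
Let $X$ be a free log-concave $n$-tuple. Then $(X^N,Y^N)$ converges to a pair $(X,Y)$, and $X$ has a free moment map $U$ with $X=\D U(Y)$. Moreover:
\begin{enumerate}
\item[(i)] $X$ is in the domain of $\bar\J_Y$, and $A=\J\D U(Y)$ is a free Stein kernel for $X$;
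\item[(ii)] $0\le A\le Cn^2\sum_i\tau(X_i^2)$, where $C$ is a universal constant;
\item[(iii)] if the potential is $\epsilon$-convex with $\epsilon>0$, then $A\le\epsilon^{-1}$;
\item[(iv)] if $\tau(X_iX_j)=\delta_{ij}$, then $\|A-1\|_2^2\le n$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:KE} to~\ref{sec:lim}.

\begin{remark}
The conditional expectation of $A$ onto $M_n(W^*(X)\bar\otimes W^*(X)^{op})$ is again a free Stein kernel, and it satisfies (ii)--(iv). Since $\bt(A)=\sum_i\tau(X_i^2)$, the bound (ii) is optimal up to a factor depending only on $n$. In the terminology of \cite{Di2}, the tuple $Y$ has Lipschitz conjugate variables and satisfies $CD(0,\infty)$. This holds even when $X$ has infinite free Fisher information, as arcsine families do.
\end{remark}

\begin{corollary}
Let $X^{(1)},\dots,X^{(k)}$ be free copies of a free log-concave tuple with $\tau(X_iX_j)=\delta_{ij}$. The squared Biane--Voiculescu distance from $k^{-1/2}\sum_jX^{(j)}$ to a standard semicircular tuple is at most $n/k$.
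\end{corollary}

\begin{proof}
The squared Stein discrepancy of the normalized sum is at most $\Sigma^*(X)^2/k$ \cite{FN,CFM}, and it dominates the squared distance \cite{Ceb}. Now apply (iv).
\end{proof}

\section{The toric K\"ahler--Einstein equation with unitary symmetry}\label{sec:KE}

Let $\Delta(a)$ be the diameter of the spectrum of a Hermitian matrix $a$. It is the norm of $\ad a$ on $L^2(\tr)$, and $\|a\|\le\Delta(a)$ when $a$ is traceless. Let $(\xi_\alpha)_{\alpha\le\beta}$ be a $\tr$-orthonormal basis of the traceless Hermitian matrices. The operators $R_\alpha=\frac{\sqrt{-1}}{\sqrt2N}\ad\xi_\alpha$, acting on each coordinate, are skew-symmetric on $E_N$. From $\sum_\alpha\xi_\alpha a\xi_\alpha=N^2\tr(a)-a$ and Parseval's identity we get
\begin{equation}\label{cas}
\sum_\alpha R_\alpha^TR_\alpha=\mathrm{Id},\qquad
\sum_\alpha\la R_\alpha\theta,x\ra^2=\frac1{2N^2}\tr\Big|\sum_i[\theta_i,x_i]\Big|^2\le\frac{|\theta|^2}{2N^2}\sum_i\Delta(x_i)^2 .
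\end{equation}

Let $\phi$ be invariant, convex, and twice differentiable at $y$ in Alexandrov's sense. Put $x=\nabla\phi(y)$. Differentiating $\nabla\phi(e^{tR_\alpha}y)=e^{tR_\alpha}x$ gives
\begin{equation}\label{equiv}
\Hess\phi(y)\,R_\alpha y=R_\alpha x .
\end{equation}
For any two tuples, define
\[
\G(x,y)=\sum_i(x_i\otimes1-1\otimes x_i)(y_i\otimes1-1\otimes y_i).
\]
For matrices, $\G(x,y)$ acts on $M_N(\mathbb C)$ as $\sum_i\ad x_i\ad y_i$. It kills $1$, its range is traceless, and its matrix in the basis $(\xi_\alpha)$ is $2N^2\la R_\alpha x,R_{\alpha'}y\ra$. So \eqref{equiv} implies
\begin{equation}\label{Gpos}
\G(\nabla\phi(y),y)\ge0 .
\end{equation}

\begin{lemma}\label{lem:norm}
Let $Z$ be a random traceless Hermitian matrix with an invariant log-concave density, and let $\sigma^2=\E\tr Z^2$. Then $\E\Delta(Z)^{2N}\le(108\sigma)^{2N}$. In particular $\mathbb P(\Delta(Z)>216\sigma)\le4^{-N}$.
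\end{lemma}

\begin{proof}
For a unit vector $e\in\mathbb C^N$, let $w_e$ be the projection of $Ze$ on $e^\perp\simeq\mathbb R^k$, where $k=2N-2$. Its density is $g(|w|)$ with $g$ log-concave, and $\E|w_e|^2\le\sigma^2$. By Borell's theorem \cite{Bor}, the function $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}g(r)dr$ is log-concave. Comparing its values at $k$, $k+2$ and $k+2N$ gives
\[
\E|w_e|^{2N}\le\frac{\Gamma(k+2N)}{\Gamma(k)}\Big(\frac{\sigma^2}{k(k+1)}\Big)^N\le(3\sigma)^{2N}.
\]
The function $e\mapsto|w_e|=\min_t|(Z-t)e|$ is $\Delta(Z)$-Lipschitz, and its maximum is $\Delta(Z)/2$. So its maximum on a $\frac14$-net is at least $\Delta(Z)/4$. There is such a net with at most $9^{2N}$ points.
\end{proof}

We come to the main estimate.

\begin{proposition}\label{prop:hess}
For every $\kappa>0$, with $\lambda_0=(\kappa+2)\ell^2$,
\[
\E\Tr\big(H_N\mathbf 1_{\{H_N>\lambda_0\}}\big)\le4\beta\ell^2\,\mathbb P\big(\|\G(X^N,Y^N)\|>\kappa\big).
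\]
If the potential is $\epsilon$-convex, then $H_N\le\epsilon^{-1}$.
\end{proposition}

\begin{proof}
We drop the index $N$ and write $x=\nabla\varphi(y)$. By \eqref{Ktr}, $\Tr H\le2\beta\ell^2$. As in \cite{Kl}, consider
\[
LF=\beta^{-1}\Tr(H^{-1}\Hess F)-\la\nabla v(x),\nabla F\ra,\qquad\Gamma(F,G)=\beta^{-1}\la H^{-1}\nabla F,\nabla G\ra .
\]
We have $\int G\,LF\,d\nu=-\int\Gamma(F,G)d\nu$ for $G$ Lipschitz and compactly supported. Differentiating \eqref{KE} twice in a fixed direction $\theta$ gives
\begin{equation}\label{LH}
\la(LH)\theta,\theta\ra=Q(\theta)+\la\Hess v(x)H\theta,H\theta\ra-\la H\theta,\theta\ra,
\end{equation}
where $Q(\theta)=\beta^{-1}\|H^{-1/2}(\partial_\theta H)H^{-1/2}\|_{HS}^2$.

\emph{Step 1: a lower bound for $Q$.} Let $|\theta|=1$, $\lambda=\la H\theta,\theta\ra$ and $m=\sum_\alpha\la HR_\alpha\theta,R_\alpha\theta\ra$. Apply \eqref{Ktr} to $B=\sum_\alpha R_\alpha\theta\otimes R_\alpha\theta$. By \eqref{cas}, this gives $m\le\ell^2$.

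Differentiating \eqref{equiv} in the direction $\theta$ gives $(\partial_\theta H)R_\alpha y=R_\alpha H\theta-HR_\alpha\theta$. We pair this with $R_\alpha\theta$ and sum over $\alpha$:
\[
\lambda-m=\sum_\alpha\la(\partial_\theta H)R_\alpha y,R_\alpha\theta\ra .
\]
The right side is the Hilbert--Schmidt product of $H^{-1/2}(\partial_\theta H)H^{-1/2}$ with
\[
M=\sum_\alpha H^{1/2}R_\alpha y\otimes H^{1/2}R_\alpha\theta .
\]
Now $\|M\|_{HS}^2$ is the trace of the product of two Gram matrices, $(\la HR_\alpha y,R_{\alpha'}y\ra)$ and $(\la HR_\alpha\theta,R_{\alpha'}\theta\ra)$. By \eqref{equiv} the first has norm $\|\G(x,y)\|/2N^2$, and the second has trace $m$. Hence
\[
(\lambda-m)^2\le\tfrac12\,\|\G(x,y)\|\,\ell^2\,Q(\theta).
\]
Let $\Omega=\{y:\|\G(x,y)\|\le\kappa\}$. If $y\in\Omega$ and $\lambda\ge\lambda_0$, then $(\lambda-m)^2\ge\lambda(\lambda-2\ell^2)\ge\lambda\kappa\ell^2$. Therefore
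\begin{equation}\label{Qlow}
Q(\theta)\ge2\lambda .
\end{equation}

\emph{Step 2: if $F\ge0$ is smooth and bounded, and $LF\ge g$ with $g$ bounded, then $\int g\,d\nu\le0$.} We use cutoffs as in \cite[Appendix A]{CK}. Since $v$ is minimal at $0$, we have $L\varphi=n-\la\nabla v(x),x\ra\le n$. So $\eta_k=(1-\varphi/k)_+$ satisfies
\[
\int\Gamma(\eta_k,\eta_k)d\nu=\frac1k\int\eta_kL\varphi\,d\nu\le\frac nk .
\]
Put $a_k=\int\eta_k^2\Gamma(F,F)d\nu$. Testing $LF\ge g$ against $\eta_k^2F$ gives $a_k\le\|Fg\|_\infty+2\|F\|_\infty\sqrt{na_k/k}$, so $(a_k)$ is bounded. Testing against $\eta_k^2$ then gives $\int\eta_k^2g\,d\nu\le2\sqrt{na_k/k}\to0$.

\emph{Step 3: conclusion.} Let $\zeta$ be smooth and convex, zero on $(-\infty,\lambda_0]$, with $0<\zeta'\le1$ on $(\lambda_0,\infty)$. Put $F=\Tr\zeta(H)$. Since $\Tr\zeta$ is convex on symmetric matrices, $LF\ge\Tr(\zeta'(H)LH)$. Applying \eqref{LH} and \eqref{Qlow} to an eigenbasis of $H(y)$, we find
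\[
LF\ge(1-2\cdot\mathbf 1_{\Omega^c})\Tr(H\zeta'(H)).
\]
Step 2 yields $\int\Tr(H\zeta'(H))d\nu\le4\beta\ell^2\nu(\Omega^c)$. Let $\zeta'$ increase to $\mathbf 1_{(\lambda_0,\infty)}$ to get the first claim.

In the $\epsilon$-convex case, choose $\zeta$ with threshold $\epsilon^{-1}$ instead. Then \eqref{LH} gives $LF\ge\Tr(\zeta'(H)(\epsilon H^2-H))\ge0$. By Step 2 the middle term vanishes identically, so $H\le\epsilon^{-1}$. This last bound is classical, see \cite[Remark 3.5]{Kl}.
\end{proof}

\section{Transport inequalities for invariant measures}

Symmetry also replaces uniform convexity in Talagrand's inequality, and it makes moment maps stable. For one matrix, an inequality of type (a) is due to Ma\"ida and Maurel-Segala \cite{MM}.

\begin{lemma}\label{lem:tr}
Let $\rho,\rho'$ be invariant absolutely continuous laws on $E_N$, with $\rho$ log-concave. Assume that $\|x\|^4$ has mean at most $R^4$ under both. With $C_n$ depending only on $n$:
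\begin{enumerate}
\item[(a)] $W_2(\rho,\rho')^2\le C_nR^2\Ent(\rho'|\rho)^{1/3}$;
\item[(b)] if $\rho=\gamma_f$ and $\rho'=\gamma_g$, with $f,g$ convex with Lipschitz gradients, then
\[
W_2(\rho,\rho')^2\le C_nR^2\big(R\,W_2(\m(f),\m(g))\big)^{1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the Brenier map from $\rho$ to $\rho'$. Its potential is invariant by uniqueness. Let $DT>0$ be its Alexandrov derivative, and set
\[
\Theta=\beta^{-1}\int\Tr j(DT)\,d\rho,\qquad j(t)=\log\frac{(1+t)^2}{4t}\le\frac{t+t^{-1}-2}4 .
\]
We first show that $W_2(\rho,\rho')^2\le C_nR^2\Theta^{1/3}$. Fix $\eta\in(0,1)$. Let $p(x)$ be the spectral projection of $DT(x)$ outside $[1-\eta,1+\eta]$, and let $r(x)\le n\beta$ be its rank. Then $\beta^{-1}\int r\,d\rho\le C\Theta/\eta^2$. By \eqref{equiv}, the vector $w=T(x)-x$ satisfies $R_\alpha w=(DT-1)R_\alpha x$. So \eqref{cas} gives
\[
|w|^2=\sum_\alpha|(1-p)(DT-1)R_\alpha x|^2+\sum_\alpha|pR_\alpha w|^2\le\eta^2|x|^2+\frac{2nr}{N^2}\|w\|^2 .
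\]
By Cauchy--Schwarz, $W_2(\rho,\rho')^2\le C_nR^2(\eta^2+\sqrt\Theta/\eta)$. We optimize in $\eta$; the case $\Theta\ge1$ is trivial.

(a) We may assume that the relative entropy is finite. Let $\bar\rho$ be the image of $\rho$ under $(\mathrm{id}+T)/2$. McCann's change of variables formula \cite{Mc} gives $h(\bar\rho)=\frac12(h(\rho)+h(\rho')+\Theta)$. Since $-\log\rho$ is convex,
\[
0\le\Ent(\bar\rho|\rho)\le\tfrac12\big(\Ent(\rho'|\rho)-\Theta\big).
\]

(b) Put $W=W_2(\m(f),\m(g))$. The distributional divergence of $T$ dominates $\Tr DT$. So integration by parts and \eqref{corr} give
\[
\beta^{-1}\int\Tr DT\,d\rho\le\int\la\nabla f,T\ra d\rho\le\mathcal C(\m(f),\rho')\le n+|\rho'|W .
\]
The same argument for the inverse map gives $\beta^{-1}\int\Tr(DT)^{-1}d\rho\le n+|\rho|W$. Hence $4\Theta\le2\sqrt nRW$.
\end{proof}

\section{Approximation by tame potentials}

The notions in the first part of this section, and Lemma~\ref{lem:tame}, are essentially due to Jekel \cite{J1,J2}. We give the argument in our traceless setting.

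A \emph{trace polynomial} is a linear combination of terms $P_0\tr(P_1)\cdots\tr(P_k)$. Consider maps $F_N$ between spaces of Hermitian tuples, traceless or not, which are $|\cdot|$-Lipschitz uniformly in $N$. We call $(F_N)$ \emph{tame} if for all $R,\eta>0$ there is a tuple $P$ of trace polynomials with
\[
\limsup_N\sup_{\|x\|\le R}|F_N(x)-P(x)|\le\eta .
\]
Tame maps are stable under linear combinations. They are stable under composition, because trace polynomials preserve boundedness in operator norm. A uniformly Lipschitz limit of tame maps is tame if the convergence is uniform in $N$ and on $|\cdot|$-bounded sets. Finally, tameness is preserved by averaging some of the variables against $\gamma_q$. Indeed, by Wick's formula, the GUE average of a trace polynomial is a trace polynomial whose coefficients converge, and removing the trace of a GUE matrix has a vanishing effect.

For $0<a\le b<\infty$, let $\T_{a,b}$ be the set of sequences $f=(f_N)$ of invariant functions on $E_N$ such that $a\le\Hess f_N\le b$ in the sense of distributions, $(\nabla f_N)$ is tame, and $f_N(0)$ converges. Let $\T=\bigcup\T_{a,b}$. We often omit the index $N$.

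Integrating the gradient along rays shows that $f\in\T$ is approximated on operator norm balls by scalar trace polynomials. So if $Z^N\in E_N$ converges to $Z$, possibly along a subsequence, then $\E f_N(Z^N)$ converges to a number $f(Z)$ depending only on the law of $Z$. This defines a convex function on the centered tuples of $\mathcal R^\omega$.

\begin{lemma}\label{lem:tame}
If $f\in\T_{a,b}$, then $\gamma_{f_N}$ and $\Lambda(f_N)$ converge. Moreover $f^*$ and $\hat f(z)=\Lambda(f-\la z,\cdot\ra)$ belong to $\T_{1/b,1/a}$.
\end{lemma}

\begin{proof}
Consider $dx_t=(z-\nabla f(x_t))dt+\sqrt2\,dB_t$ with $x_0=0$, where $B$ is the Brownian motion with $B_1\sim\gamma_q$. This diffusion contracts $W_2$ at rate $a$. Its invariant law $\gamma_{f-\la z,\cdot\ra}$ has second moment at most $C(1+|z|^2)$, by \eqref{corr}. Since $\E|B_t|^2=nt$, Gronwall's lemma bounds the error of the Euler scheme independently of $N$.

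So for all $R,\eta$ there is a tame map $G(z,S^1,\dots,S^k)$ with the following property: for independent $S^j\sim\gamma_q$ and $|z|\le R$, its law is within $\eta$ of $\gamma_{f-\la z,\cdot\ra}$ in $W_2$. The barycenter of the latter law is $\nabla\hat f(z)$. The Cram\'er--Rao and Brascamp--Lieb inequalities give $1/b\le\Hess\hat f\le1/a$. It follows that $\nabla\hat f$ is tame.

Now take $z=0$. Voiculescu's asymptotic freeness theorem and Lemmas~\ref{lem:std}(a) and~\ref{lem:norm} show that $\gamma_f$ converges. Hence so does
\[
\hat f(0)=\Lambda(f)=\int_0^1\!\!\int(q-f)\,d\gamma_{(1-t)q+tf}\,dt .
\]
Finally $f^*(0)=-f(0)$, and $\nabla f^*(z)$ is the fixed point of the tame map $x\mapsto x-(\nabla f(x)-z)/b$, which contracts by the factor $1-a/b$.
\end{proof}

\begin{proposition}\label{prop:reg}
For every $w>0$ there is $f\in\T$ with $\limsup_NW_2(\mu_N,\gamma_f)\le w$. Moreover $X^N$ converges to $X$.
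\end{proposition}

\begin{proof}
Fix $\eta>0$. Choose $k$ such that $p=\tr V_k$ is within $\eta$ of $\tr V_N$ on $\mathcal B_N$ for all $N\ge k$. Let $M\ge1$ be a Lipschitz constant of $p$ and of $\D V_k$ on all the $\mathcal B_N$. For $0<s<1/M$, set
\[
f(x)=\min_{z\in\mathcal B_N}\Big(p(z)+\frac{|x-z|^2}{2s}\Big)+sq(x),\qquad x\in E_N .
\]
The orthogonal projection $\mathrm{cl}$ onto $\mathcal B_N$ is spectral truncation, which is tame. The minimizer is the fixed point of the contraction $z\mapsto\mathrm{cl}(x-s\D V_k(\mathrm{cl}\,z))$, so it is a tame function of $x$. Therefore $f\in\T_{s,s+1/s}$.

Below, $C$ does not depend on $N$, $k$ or $s$. By convexity and \eqref{corr}, $\int f\,d\gamma_f\le f(0)+n$. Hence $\int\operatorname{dist}(x,\mathcal B_N)^2d\gamma_f\le Cs$, and in particular $|\gamma_f|\le C$. Let $B$ be the Euclidean unit ball of $E_N$. Since $0$ is interior to each $I_i$, subtracting its traces from the nearest point of $\mathcal B_N$ shows that
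\[
\gamma_f\big((1+C\sqrt s)K_N+C\sqrt sB\big)\ge\tfrac12 .
\]

A standard Gaussian vector in $E_N$ has expected operator norm at most $C\sqrt\beta$. So the dual Sudakov inequality \cite{PT} covers $B$ by $\exp(C\beta/t^2)$ operator norm balls of radius $t$, for any $t>0$. Thus the set above is covered by $\exp(C\beta\sqrt s)$ sets $x_j+(1+\delta)K_N$, with $\delta=Cs^{1/4}$ and $|x_j|\le\delta$. For $x'\in K_N$, the Lipschitz bound on $p$ gives
\[
f(x_j+(1+\delta)x')\ge p(x')-CM\delta-M^2s/2 .
\]
Integrating over each piece, we get $\Lambda(f)\le\Lambda(v_N)+\eta+o_s(1)+\beta^{-1}\log2$, where $o_s(1)\to0$ as $s\to0$, uniformly in $N$. Also $f\le v_N+\eta+s\ell^2$ on $K_N$. So
\[
\limsup_N\Ent(\mu_N|\gamma_f)\le2\eta+o_s(1).
\]
The first claim follows from Lemmas~\ref{lem:norm} and~\ref{lem:tr}(a).

By Lemmas~\ref{lem:tame} and~\ref{lem:std}(a), $X^N$ converges to a centered tuple $X'$ with spectra in the $I_i$. By Lemma~\ref{lem:std}(b),
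\[
\limsup_N\Lambda(v_N)\le\chi(X')-V(X')\le\chi(X)-V(X).
\]
Take laws $\rho_N\to X$ as in Lemma~\ref{lem:std}(c). Then $\Ent(\rho_N|\mu_N)=\Lambda(v_N)-h(\rho_N)+\int v_Nd\rho_N\to0$. Lemma~\ref{lem:tr}(a) shows that $X'$ and $X$ have the same law.
\end{proof}

We next pass from tame Gibbs measures to moment measures of tame potentials. The iteration below is a continuous form of Donaldson's iteration for balanced metrics \cite{Don,BWN}. The Hessian bounds propagate as in Chewi and Pooladian \cite{CP}.

\begin{proposition}\label{prop:don}
For $f\in\T$ and $w>0$, there is $g\in\T$ with $\limsup_NW_2(\gamma_f,\m(g))\le w$.
\end{proposition}

\begin{proof}
Let $f\in\T_{a,b}$ and $t\in(0,1)$. To $\psi\in\T_{a,b}$ we associate
\[
g(y)=\frac t\beta\log\int e^{\frac\beta t(\la x,y\ra-\psi(x))}d\gamma_f(x),\qquad
\psi^+(x)=\frac t\beta\log\int e^{\frac\beta t(\la x,y\ra-g(y))}d\gamma_g(y).
\]
Lemma~\ref{lem:tame} applied to $f+\psi/t$ gives $(1+t)g\in\T_{1/b,1/a}$. Applied to $(1+1/t)g$, it then gives $\psi^+\in\T_{a,b}$. Consider the probability measure
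\[
\pi(dx,dy)=e^{\frac\beta t(\la x,y\ra-\psi(x)-g(y))}\gamma_f(dx)\gamma_g(dy).
\]
Its second marginal is $\gamma_g$, and its first is $\pi_1=e^{\beta(\psi^+-\psi)/t}\gamma_f$. So
\[
\delta_N(\psi):=\Ent(\gamma_f|\pi_1)=\frac1t\int(\psi-\psi^+)d\gamma_f ,
\]
and this quantity converges as $N\to\infty$.

Put $\mathcal F(\psi)=\Lambda(g)-\int\psi\,d\gamma_f$, and let $g^+$ be associated with $\psi^+$. By Fubini, $\int e^{\beta(g^+-g)/t}d\gamma_g=1$. Two applications of Jensen's inequality give $\Lambda(g^+)-\Lambda(g)\ge\int(g-g^+)d\gamma_g\ge0$. Therefore
\[
\mathcal F(\psi^+)\ge\mathcal F(\psi)+t\,\delta_N(\psi).
\]
On the other hand $g\ge g(0)+q/2b$ and $g(0)\ge-\int\psi\,d\gamma_f$, so $\mathcal F\le\frac n2\log2b$. Iterating from $\psi=aq$, we see that the limits $\lim_N\delta_N$ are summable along the iteration. We can thus fix an iterate $\psi$ with $\delta_N(\psi)\le t$ for large $N$.

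Let $\pi'(dx,dy)=\gamma_f(dx)\pi(dy|x)$, with second marginal $\pi'_2$. By the chain rule,
\[
t\ge\Ent(\pi'|\pi)=\Ent(\pi_2'|\gamma_g)+\int\Ent\big(\pi'(\cdot|y)\,\big|\,\pi(\cdot|y)\big)d\pi'_2(y).
\]
The law $\pi(\cdot|y)$ has barycenter $\nabla g(y)$, and its potential has Hessian at least $a/t$. So \eqref{PT} gives
\[
\Big(\int|x-\nabla g(y)|^2d\pi'\Big)^{1/2}\le\sqrt{2t^2/a}+\sqrt{nt/a},\qquad W_2(\pi'_2,\gamma_g)^2\le4bt .
\]
Since $\nabla g$ is $1/a$-Lipschitz, we get $W_2(\gamma_f,\m(g))\le C(a,b,n)\sqrt t$. It remains to take $t$ small.
\end{proof}

\section{Passing to the free limit}\label{sec:lim}

We first need to know that the $Y^N$ do not escape to infinity.

\begin{lemma}\label{lem:nd}
There is $c>0$ such that $\mathcal C(\mu_N,\rho)\ge c|\rho|$ for all large $N$ and all invariant log-concave densities $\rho$ on $E_N$.
\end{lemma}

\begin{proof}
Otherwise, by scaling, there is a subsequence with $|\rho_N|=1$ and $\mathcal C(\mu_N,\rho_N)\to0$. Let $(x,y)$ be the optimal coupling. By \eqref{Gpos}, $\G(x,y)\ge0$ almost surely. Its normalized trace is $2\la x,y\ra$, which therefore tends to $0$ in probability. By Lemma~\ref{lem:norm} and the Paley--Zygmund inequality, we have $|y|\ge\frac12$ and $\|y\|\le216$ with probability bounded below.

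Choosing realizations and using Proposition~\ref{prop:reg}, we obtain a limit pair $(X,Z)$ with $Z\ne0$ centered. The element $\G(X,Z)$ is non-negative and has zero trace, so it vanishes. Applying $\mathrm{id}\otimes\tau$ gives $\sum_iX_iZ_i=0$. What is left of $\G(X,Z)=0$ is
\[
\sum_i(X_i\otimes Z_i+Z_i\otimes X_i)=0 .
\]
The $X_i$ are linearly independent, so this forces $Z_i=\sum_jc_{ij}X_j$ for scalars $c_{ij}$, not all zero. Then $\sum_{i,j}c_{ij}X_iX_j=0$, which contradicts $\chi(X)>-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Constants denoted by $C'$ may depend on $X$ and its potential, while $C$ is universal.

\emph{Step 1: first bounds.} By \eqref{corr} and Lemma~\ref{lem:nd}, $|\nu_N|\le n/c$. By Lemma~\ref{lem:norm}, $Y^N$ is bounded, and $\mathbb P(\|\G(X^N,Y^N)\|>C')\le n4^{-N}$. Proposition~\ref{prop:hess} and the bound $\Tr H_N\le2\beta\ell^2$ then give
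\begin{equation}\label{H2}
\limsup_N\beta^{-1}\E\Tr H_N^2\le C' .
\end{equation}

\emph{Step 2: tame approximations of the moment map.} By Propositions~\ref{prop:reg} and~\ref{prop:don}, there are $g\in\T$ with $\limsup_NW_2(\mu_N,\m(g))$ arbitrarily small. Once this distance is below $c/2$, \eqref{corr} and Lemma~\ref{lem:nd} give $|\gamma_g|\le2n/c$. So Lemma~\ref{lem:tr}(b) applies with $R$ independent of $g$. For each $w\in(0,1)$ we thus find $g\in\T$ such that, for large $N$,
\[
W_2(\mu_N,\m(g))\le w,\qquad W_2(\nu_N,\gamma_g)\le w .
\]
In particular $Y^N$ converges, by Lemmas~\ref{lem:tame} and~\ref{lem:std}(a).

Let $u=(g^*+wq)^*+wq\in\T$. For all $x,x',y,y'$,
\[
u(y)\le g(y')+\frac{|y-y'|^2}{2w}+wq(y),\qquad u^*(x)\le g^*(x')+wq(x')+\frac{|x-x'|^2}{2w}.
\]
We integrate each inequality against an optimal coupling. Since $\int g\,d\gamma_g+\int g^*d\m(g)=n=\E\la X^N,Y^N\ra$, this gives the second inequality in
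\begin{equation}\label{gap}
\Ent(\nu_N|\gamma_u)\le\E\big[u(Y^N)+u^*(X^N)-\la X^N,Y^N\ra\big]\le C'w .
\end{equation}
The first follows from \eqref{Prek}, because $\Ent(\nu_N|\gamma_u)=\Lambda(u)-\Lambda(\varphi_N)+\E(u-\varphi_N)(Y^N)$ and $\varphi_N(Y^N)+\varphi_N^*(X^N)=\la X^N,Y^N\ra$.

\emph{Step 3: adding noise.} Let $s\in(0,1)$ and $Z^N=Y^N+\sqrt sS^N$, with $S^N\sim\gamma_q$ independent of $Y^N$. Given $Z^N=z$, the law of $Y^N$ has potential $\varphi_N+q(\cdot-z)/s$. Integration by parts and \eqref{PT} give
\[
\E[X^N|Z^N]=\frac{Z^N-\E[Y^N|Z^N]}s,\qquad\E\big|X^N-\E[X^N|Z^N]\big|^2\le\frac s\beta\,\E\Tr H_N^2 .
\]
Let $b(z)$ be the barycenter of $\gamma_{u+q(\cdot-z)/s}$. It is tame by Lemma~\ref{lem:tame}. The chain rule for relative entropy and Talagrand's inequality give
\[
\E\big|\E[Y^N|Z^N]-b(Z^N)\big|^2\le2s\Ent(\nu_N|\gamma_u).
\]
Take $w=s^2$ in \eqref{gap}. With \eqref{H2}, we get $\limsup_N\E|X^N-(Z^N-b(Z^N))/s|^2\le C's$.

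By asymptotic freeness, $Z^N$ converges. So we may approximate $(z-b(z))/s$ by a trace polynomial and replace its traces by their limits. We obtain a self-adjoint $F_s\in\mathscr P^n$ with
\[
\limsup_N\E|X^N-F_s(Y^N+\sqrt sS^N)|^2\le C's .
\]
Averaging over $S^N$ shows that $X^N$ is asymptotically within $\sqrt{C's}$ of a trace polynomial in $Y^N$. By Lemma~\ref{lem:std}(a), $(X^N,Y^N)$ converges to a pair $(X,Y)$, which we realize in $\mathcal R^\omega$. If $S$ is a standard semicircular tuple free from $\mathcal N=W^*(X,Y)$, then
\begin{equation}\label{noise}
|X-F_s(Y+\sqrt sS)|^2\le C's .
\end{equation}

\emph{Step 4: $X$ is a differentiable function of $Y$.} Expand $F_s(Y+\sqrt sS)$ in Wick products over $\mathcal N$. The term of degree zero is a sum over the choices of letters $S$ and over their non-crossing pairings. Each summand is a scalar times the word formed by the letters $Y$ lying outside all arcs. Reading these words formally defines $P_s\in\mathscr P^n$, and the term of degree zero is $P_s(Y)$.

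A configuration of degree one has a single unpaired letter $S_j$, which lies outside all arcs. It arises in exactly one way from a configuration of degree zero, by changing an outer letter $Y_j$ into $\sqrt sS_j$. So the term of degree one is $\sqrt s\,\J P_s(Y)\sharp S$. By orthogonality, \eqref{noise} implies
\[
|X-P_s(Y)|^2+s\|\J P_s(Y)\|_2^2\le C's .
\]
Thus $P_s(Y)\to X$ as $s\to0$, so $X_i\in W^*(Y)$. Along a subsequence, $\J P_s(Y)$ converges weakly in $L^2$ to some $A$.

\emph{Step 5: identification of $A$.} Extend $H_N$ complex-linearly to $M_N(\mathbb C)^n$, by zero on scalars. Let $B\in M_n(\mathscr P\otimes\mathscr P^{op})$. Then $B(y)$ acts on $M_N(\mathbb C)^n$ through $\sharp$, with $\Tr B(y)=N^2\bt(B(y))$. The derivative of $P\in\mathscr P^n$ at $y$ is $\J P(y)$. The projection $\Pi$ onto traceless tuples has corank $n$, so inserting it does not affect the limits below.

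We apply the identity $\beta^{-1}\E\operatorname{div}W(Y^N)=\E\la X^N,W(Y^N)\ra$ to $W(y)=\Pi(B(y)\sharp F(y))$. Taking first $F=P$ and then $F=\nabla\varphi_N$, we find
\begin{equation}\label{ibp}
\bt(B(Y)\J P(Y))=\Xi_B(P(Y)),\qquad\lim_N\beta^{-1}\E\Tr(B(Y^N)H_N)=\Xi_B(X),
\end{equation}
where
\[
\Xi_B(Z)=\la X,B(Y)\sharp Z\ra-\bt\big([\J_y(B(y)\sharp z)](Y,Z)\big).
\]
Here $\J_y$ is the Jacobian in the variables $y$ only. Each monomial in $\Xi_B(Z)$ contains $Z$ exactly once, so $\Xi_B$ is linear and $L^2$-continuous.

For $B=1$, \eqref{ibp} says that $X$ is the conjugate variable of $Y$. The graph of $\bar\J_Y$ is weakly closed, so Step 4 gives $A=\bar\J_YX$. Taking $P=P_s$ in \eqref{ibp} and letting $s\to0$, we obtain
\begin{equation}\label{weak}
\bt(B(Y)A)=\lim_N\beta^{-1}\E\Tr(B(Y^N)H_N).
\end{equation}
Since $X_i\in W^*(Y)$, the matrix $\J P(X)$ is an $L^2$ limit of matrices $B(Y)$. By \eqref{H2} and joint convergence, \eqref{weak} extends to it. Integrating by parts with $W=\Pi P(\nabla\varphi_N)$ now gives
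\[
\bt(A\,\J P(X))=\lim_N\beta^{-1}\E\Tr(\J P(X^N)H_N)=\lim_N\E\la X^N,P(X^N)\ra=\la X,P(X)\ra .
\]
This proves (i), apart from the self-adjointness of $A$, which follows from the next step.

\emph{Step 6: the universal bound.} Let $\Sigma=(\tau(X_iX_j))_{ij}$, which is invertible. Put $X'=\Sigma^{-1/2}X$ and $Y'=\Sigma^{1/2}Y$, and transform $X^N,Y^N$ in the same way. This leaves $\G$ unchanged. We have $\tau(X_i'X_j')=\delta_{ij}$, and the conjugate relation gives $\tau(X_i'Y_j')=\delta_{ij}$.

Let $\sigma_j^2=\tau(Y_j'^2)$. By Lemma~\ref{lem:norm}, $\|X_j'\|\le108$ and $\|Y_j'\|\le108\sigma_j$. By \eqref{Gpos}, $\G(X,Y)$ is non-negative, and its trace is $2n$. Therefore
\[
\sigma_j^2+1=-(\tau\otimes\tau)\big(\G(X',Y')\,(X_j'\otimes Y_j')\big)\le2n\cdot108^2\sigma_j ,
\]
so $\sigma_j\le Cn$. By Lemma~\ref{lem:norm} again, for large $N$ and outside an event of probability $2n4^{-N}$,
\[
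\|\G(X^N,Y^N)\|\le\sum_j\Delta(X_j'^N)\Delta(Y_j'^N)\le\kappa:=Cn^2 .
\]
With $\lambda_0=(\kappa+2)\ell^2$, Proposition~\ref{prop:hess} shows that $\Tr(H_N\mathbf 1_{\{H_N>\lambda_0\}})$ has exponentially small mean. It is at most $2\beta\ell^2$, so it tends to $0$ in $L^2$. Now \eqref{weak} gives
\[
0\le\bt\big(A\,B(Y)B(Y)^*\big)\le\lambda_0\,\bt\big(B(Y)B(Y)^*\big)
\]
for all $B$. By Kaplansky's density theorem, $0\le A\le\lambda_0$. Lemma~\ref{lem:norm} also gives $\ell^2\le C\sum_i\tau(X_i^2)$, and (ii) follows.

In the same way, (iii) follows from $H_N\le\epsilon^{-1}$. For (iv), Schur's lemma shows that $\mu_N$ has covariance $\beta^{-1}\Sigma_N\otimes\mathrm{Id}$, with $\Sigma_N\to\Sigma=I_n$. Theorem~\ref{thmCK}, applied to the law of $\Sigma_N^{-1/2}X^N$, gives \eqref{H2} with $C'=2n$. So $\|A\|_2^2\le2n$ by \eqref{weak}. Since $\bt(A)=n$, we get (iv).

\emph{Step 7: the potential $U$.} Choose $u_k\in\T$ for which the right side of \eqref{gap} is at most $1/k$. For a tuple $Z$ in $\mathcal R^\omega$, set
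\[
U(Z)=\limsup_k\big(u_k(Z-\tau(Z))-u_k(Y)\big).
\]
It suffices to check Definition~\ref{def:mm} on centered $Z$. The Fenchel inequality and \eqref{gap} pass to the limit in $N$, and give
\[
u_k(Z)\ge\la X,Z\ra-u_k^*(X)\ge u_k(Y)+\la X,Z-Y\ra-1/k .
\]
So $U$ never takes the value $-\infty$, it is convex, $U(Y)=0$, and (2) holds.

Next, we have $h(\rho)-\int u_k\,d\rho\le\Lambda(u_k)$ for every $\rho$, and $\Lambda(u_k)=\Ent(\nu_N|\gamma_{u_k})+h(\nu_N)-\E u_k(Y^N)$. Parts (c) and (b) of Lemma~\ref{lem:std} therefore give
\[
\chi(Z)-u_k(Z)\le\lim_N\Lambda(u_k)\le\chi(Y)-u_k(Y)+1/k .
\]
Hence $\chi(Y)$ is finite and $\chi(Z)-U(Z)\le\chi(Y)$, which is (1). Condition (3) was proved in Step 5.
\end{proof}

\section{The one-dimensional case}

We recall the construction on which \cite{Di} is based.

\begin{theorem}[Bahr and Boschert, Theorem 2.5 in \cite{BB}]\label{thmBB}
Let $\mu\ne\delta_0$ be a centered law on $\mathbb R$ with finite variance. Among laws with finite variance, the functional
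\[
\rho\mapsto-\iint\log|s-t|\,d\rho(s)d\rho(t)+\mathcal C(\mu,\rho)
\]
has a unique centered minimizer. It is absolutely continuous and compactly supported. It is the free Gibbs measure $\nu_u$ of a convex function $u$ with $(u')_\sharp\nu_u=\mu$.
\end{theorem}

The formula of \cite[Theorem 4]{Di} in fact needs no regularity of $u$ and no convex potential for $\mu$.

\begin{proposition}\label{prop:1d}
If $\mu$ is centered, has finite variance and has no atoms, then
\[
A(x,y)=\frac{x-y}{(u^*)'(x)-(u^*)'(y)}
\]
is non-negative and $\mu^{\otimes2}$-integrable. For every Lipschitz $g$,
\[
\int xg(x)\,d\mu(x)=\iint A(x,y)\,\frac{g(x)-g(y)}{x-y}\,d\mu(x)d\mu(y).
\]
\end{proposition}

\begin{proof}
Let $\rho$ be the density of $\nu=\nu_u$. Varying the functional along $(\mathrm{id}+tf)_\sharp\nu$, with $f$ smooth, shows that $u'\in L^2(\nu)$ satisfies the conjugate relation. Hence $\rho\in L^3$, and $u'(s)=2\,\mathrm{p.v.}\int\rho(t)(s-t)^{-1}dt$ for $\nu$-almost every $s$ \cite[Chapter 8]{MS}. The truncated singular integrals converge in $L^3$, and $f\rho\in L^{3/2}$ for every $f\in L^2(\nu)$. For such $f$ we get
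\[
\int u'f\,d\nu=\lim_{\delta\to0}\iint_{|s-t|>\delta}\frac{f(s)-f(t)}{s-t}\,d\nu(s)d\nu(t).
\]
For $f=u'$, monotone convergence shows that $\J u'$ is integrable. For $f=g\circ u'$, we may then use dominated convergence. As neither law has atoms, $u'$ and $(u^*)'$ are inverse to each other almost everywhere. Changing variables gives the result.
\end{proof}

For convex potentials we obtain the free Klartag estimate for all $p\le\infty$ at once. We also obtain the contraction theorem \cite[Proposition 4]{Di} without its $\mathcal C^4$ hypothesis.

\begin{corollary}
Let $\mu$ be a centered, compactly supported free Gibbs measure, whose potential $V$ is convex and continuous on the convex hull of its support. Then $u'$ agrees $\nu_u$-almost everywhere with a $C\Var(\mu)$-Lipschitz function, and the kernel of Proposition~\ref{prop:1d} satisfies
\[
\Var(\mu)\le\|A\|_{L^\infty(\mu^{\otimes2})}\le C\Var(\mu),
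\]
with $C$ universal. If $V-\frac\epsilon2x^2$ is convex, both upper bounds hold with $\epsilon^{-1}$ in place of $C\Var(\mu)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $n=1$. Let $\nu$ be the law of $Y$, which has finite logarithmic energy, and write $X=T(Y)$. The identity $P(s)-P(t)=(s-t)\J P(s,t)$ passes to the closure. So $\bar\J_YX$ is the difference quotient of $T$. By (ii) and (iii), $T$ has a non-decreasing version with the stated Lipschitz constants.

It remains to show that $\nu=\nu_u$, since then $T=u'$ almost everywhere. Let $\rho=R_\sharp\nu$ with $R\in L^2(\nu)$ non-decreasing. Approximate $R$ by smooth non-decreasing functions. The conjugate relation and Fatou's lemma give $\iint\J R\,d\nu^{\otimes2}\le\int RT\,d\nu\le\mathcal C(\mu,\rho)$. Also $\mathcal C(\mu,\nu)=\int sT(s)\,d\nu=1$. Therefore
\[
-\iint\log\J R\,d\nu^{\otimes2}\ge1-\iint\J R\,d\nu^{\otimes2}\ge\mathcal C(\mu,\nu)-\mathcal C(\mu,\rho).
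\]
So $\nu$ is the minimizer in Theorem~\ref{thmBB}. The lower bound follows from $\iint A\,d\mu^{\otimes2}=\Var(\mu)$.
\end{proof}

\section{Remarks and open questions}

The factor $n^2$ in Theorem~\ref{main} comes from the bound on $\|\G(X,Y)\|$. This norm is at least $2n$, so our method cannot give an operator norm bound independent of $n$. In view of (iv) and of \cite{Di2}, one may ask whether $\|A\|\le C\|\Sigma\|$, where $\Sigma$ is the covariance matrix of $X$.

We proved that $W^*(X)\subset W^*(Y)$. Equality holds for $n=1$, because $\mu$ has no atoms, but we have not proved it for $n\ge2$. Likewise, the pair $(X,Y)$ is singled out here as the limit of the matrix moment maps. We do not know whether Definition~\ref{def:mm} alone determines its law, for centered $Y$, when $n\ge2$.

Finally, the route to the free Klartag estimate proposed in \cite{Di} goes through a conjectural curvature bound for the non-commutative Hessian manifold. Our proof does not use that conjecture and does not settle it.

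\end{document}
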